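\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{bm}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vH}{\bm{H}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vone}{\bm{1}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\by}{\overline{y}}
\newcommand{\vty}{\widetilde{\bm{y}}}
\newcommand{\vby}{\overline{\bm{y}}}
\renewcommand{\paragraph}[1]{\medskip\noindent\emph{\textbf{#1}}}

\begin{document}

\title{Cancelling Strategic Noise in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

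\begin{abstract}
We ask whether a learner can recover the least squares hyperplane, without payments, when a constant fraction of its data sources manipulate their labels to improve their own predictions. We assume that labels are independent, with unknown densities on $[0,1]$ bounded by $L>1$, and that each source is independently strategic with a known probability $\alpha$ and honest otherwise. For every $\alpha>0$, deterministic strategyproof algorithms and the equilibria of $\ell_p$ regression can have constant bias. We show that the bias can nevertheless be removed, up to the sharp threshold $\alpha=1/(L+1)$. Below it, we give a continuous algorithm that always has a pure Nash equilibrium, and for which, with high probability, every pure Nash equilibrium has excess mean squared error $O(d/n)$ with $n$ sources and $d$ coefficients. This is the rate of ordinary least squares on honest data. Above the threshold, the error cannot vanish for any continuous algorithm in which a source moves its own prediction furthest by the extreme reports $0$ and $1$. On designs with small leverage, the same threshold governs all deterministic algorithms with arbitrary report spaces, if sources act on their own labels alone and their play must be an ex post equilibrium with probability at least $1-n^{-3}$.
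\end{abstract}

\section{Introduction}

When training data comes from agents who are affected by the fitted model, some of them will distort it. Such \emph{strategic noise} has been proposed as an intermediate model between stochastic and adversarial noise~\cite{CPPS18,HS21}. The two extremes differ in a basic way. Stochastic label noise of a known rate can be corrected, so that the error vanishes as the sample grows~\cite{NDRT13}. Adversarial corruption of a constant fraction of the sample leaves an error that no amount of data removes, since two nearby distributions can be corrupted into the same one~\cite{Huber64}. We study which of these behaviors strategic noise has.

We work in the linear regression game of Hossain and Shah~\cite{HS21}. Every agent holds one label and wants the prediction at her own point to be near it. Some agents are honest, the others are strategic, and the algorithm is not told which are which. Hossain and Shah proved that $\ell_p$ regression has a unique equilibrium outcome, which can be arbitrarily inefficient. In one of their experiments, ten percent of the agents suffice to raise the mean squared error by $27\%$. The usual remedy is a strategyproof algorithm, but such an algorithm returns the same hyperplane however many agents are strategic, and so gains nothing from the honest ones. This leads to three questions.

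\begin{itemize}
\setlength\itemsep{0.3em}
\item Can an algorithm use the honest agents to cancel the effect of the strategic ones, who know the algorithm and respond to it?
\item How large a fraction of strategic agents can be cancelled?
\item Is this possible when agents know nothing about one another's data?
\end{itemize}

We answer them under the following assumptions. Labels are independent and have unknown densities on $[0,1]$ bounded by $L>1$. Each agent is strategic with a known probability $\alpha$, independently of everything else. The label means need not be linear in the explanatory variables, and the noise need not be symmetric. The answers turn on the number
\[
\alpha^*=\frac{1}{L+1}.
\]

For $\alpha<\alpha^*$, we give a continuous algorithm that asks each agent for one number in $[0,1]$. It always has a pure Nash equilibrium. With high probability, \emph{all} its pure Nash equilibria have excess mean squared error $O(d/n)$, on every design, with a constant depending only on $\alpha/\alpha^*$ and the confidence level (Theorem~\ref{thm:upper}). At $\alpha=\alpha^*$ the error still vanishes, more slowly.

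The algorithm is \emph{directional}: an agent obtains her lowest prediction by reporting $0$ and her highest by reporting $1$. So are all the regression algorithms in~\cite{HS21}. For $\alpha>\alpha^*$, every directional algorithm has constant error on some instance of fitting a line, even in its best equilibrium (Theorem~\ref{thm:lower}). For $\alpha\ge2/L$, this error has the same order as under adversarial noise (Theorem~\ref{thm:1d}).

Finally, we allow arbitrary deterministic algorithms with arbitrary report spaces, and restrict what the agents know. Each strategic agent chooses her report from her own label alone, and with probability at least $1-n^{-3}$ nobody should want to deviate after seeing the other reports. On designs of small leverage, the error can be made to vanish if $\alpha\le\alpha^*$, and in general it cannot if $\alpha>\alpha^*$ (Theorems~\ref{thm:expost-upper} and~\ref{thm:expost-lower}).

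The idea behind the algorithm is as follows. In equilibrium, almost every strategic agent reveals only whether her label is above or below the hyperplane. The honest agents reveal the same bit, so their bits can be subtracted to cancel those of the strategic agents. The difficulty is that this subtraction makes the loss nonconvex, and a strategic agent may try to exploit it by posing as an honest one. We show that she cannot if the algorithm averages over hyperplanes with exponential weights.

\subsection{Related Work}

The closest work is that of Hossain and Shah~\cite{HS21}. We take from them the game with honest and strategic agents, and the observation that in equilibrium every strategic agent either is fitted exactly or makes an extreme report. In one dimension this structure goes back to Renault and Trannoy~\cite{RT05} and Yamamura and Kawasaki~\cite{YK13}. These papers analyze rules that increase with an agent's own report. Theorem~\ref{thm:1d} shows that no continuous, strictly increasing rule can remove the bias, for any $\alpha>0$.

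Strategyproof regression was developed in~\cite{PP04,DFP10,CPPS18}, and strategyproof estimation of a mean in~\cite{CPS16}. Huang et al.~\cite{HPMTC26} recently proved that the optimal worst-case ratio to the least squares error is $d+1$ for deterministic strategyproof algorithms. They also showed that it is $2-1/(\lceil d/2\rceil+1)$ for randomized algorithms when agents minimize expected absolute error. Those results cover all label vectors and assume no honest agents. Under our stronger assumptions the ratio tends to $1$ (Corollary~\ref{cor:poa}), while deterministic strategyproof algorithms still have constant excess error (Corollary~\ref{cor:sp}).

Several of our ingredients have precedents. Correcting a loss so that it is unbiased under noise of a known rate is the method of Natarajan et al.~\cite{NDRT13}; in their setting the noise does not react to the correction. Exponentially weighted averaging is a standard estimator~\cite{DT08}, and its incentive properties here come from the monotone likelihood ratio argument~\cite{KR56}. Green and Laffont~\cite{GL86} studied mechanism design when some types cannot lie freely. Severinov and Deneckere~\cite{SD06} screen a mixture of honest and strategic buyers by having the latter identify themselves, as we do in Section~\ref{sec:expost}. Scoring an individual from manipulable data is studied in~\cite{FK22} and, when only some agents manipulate freely, in~\cite{Capping}. We are not aware of earlier work that cancels the equilibrium bias in this regression game or identifies a threshold for doing so.

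\section{Model}\label{sec:model}

There are $n$ agents. Agent $i$ has a public vector $\bm{x}_i\in\R^d$, whose last coordinate is $1$, and a private label $y_i\in[0,1]$. The \emph{design} $\vX$ is the matrix with rows $\bm{x}_i^T$. We identify a hyperplane $\bm\beta$ with its vector of predictions $\vX\bm\beta$. Thus the possible outcomes form the column space $V$ of $\vX$, which has dimension at most $d$ and contains the all-ones vector $\vone$. Let $\vH$ be the orthogonal projection onto $V$, so that ordinary least squares (OLS) returns $\vH\vy$ on honest data. The maximum \emph{leverage} is $\lambda=\max_i H_{ii}\in[1/n,1]$. Norms are Euclidean unless marked otherwise, and $C$ denotes an absolute constant that may change from line to line.

\paragraph{Data:} Fix $L>1$ and $\alpha\in[0,1]$. An \emph{instance} consists of a design and, for each agent, a label distribution on $[0,1]$ with density at most $L$. We write $F_i$ for its distribution function and $\mu_i$ for its mean. Agent $i$ is \emph{strategic} ($b_i=0$) with probability $\alpha$ and \emph{honest} ($b_i=1$) otherwise. Her \emph{type} is $(y_i,b_i)$. All $2n$ random variables are independent. A statement holds ``with probability at least $p$'' if it holds on an event of that probability.

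\paragraph{Error:} The target is the population least squares fit $\vz^*=\vH\bm\mu$. The error of $\vz\in V$ is
\[
\err(\vz)=\|\vz-\vz^*\|/\sqrt n .
\]
Its square is the excess mean squared error of $\vz$ over the best hyperplane, on fresh labels. For fixed $L$ and a design of rank $d$, OLS on honest data has $\E\,\err^2=\frac1n\sum_iH_{ii}\mathrm{Var}(y_i)=\Theta(d/n)$.

\paragraph{Algorithms:} Until Section~\ref{sec:expost}, an algorithm is a map $f:[0,1]^n\to V$ from reports $\vty$ to an outcome $\vby=f(\vty)$. It may depend on $\vX$, $L$ and $\alpha$, but not on the label distributions or the types. We call $f$ \emph{directional} if it is continuous and
\[
f_i(0,\vty_{-i})<f_i(r,\vty_{-i})<f_i(1,\vty_{-i})\qquad\text{for all } i,\ \vty_{-i},\ \text{and } 0<r<1 .
\]
We call it \emph{monotone} if it is continuous and each $f_i$ is strictly increasing in $\ty_i$. Monotone algorithms are directional. They include $\ell_p$ regression with $p>1$ and a differentiable convex regularizer~\cite[Lemma~3]{HS21}.

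\paragraph{Nash equilibria:} Honest agents report their labels. A strategic agent $i$ has single-peaked preferences over $\by_i$: on either side of $y_i$, she strictly prefers outcomes closer to $y_i$. She is \emph{perfectly happy} if $\by_i=y_i$. Given the types, a \emph{pure Nash equilibrium} (PNE) is a report profile in which honest agents report their labels and no strategic agent has a strictly better report.

For lower bounds we use a weak notion of success. An algorithm is \emph{$\varepsilon$-accurate} on an instance if, with probability at least $2/3$, \emph{some} PNE has error less than $\varepsilon$.

\section{Warm-Up: The 1D Case}\label{sec:1d}

When $d=1$, all agents receive the same prediction and the task is to estimate a mean. This case already shows the obstacles that an algorithm faces. We begin with two lemmas that hold in every dimension. The first extends Lemma~5 and Theorem~3 of~\cite{HS21} to directional algorithms.

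\begin{lemma}\label{lem:pne}
Let $f$ be directional. A profile in which honest agents report their labels is a PNE if and only if every strategic agent $i$ with $\by_i\neq y_i$ reports $\ind{y_i>\by_i}$. A PNE exists for every profile of types.
\end{lemma}
\begin{proof}
Suppose $\by_i<y_i$. If $\ty_i=1$, every other report lowers the agent's outcome and so hurts her. If $\ty_i<1$, reporting $1$ raises her outcome, and by continuity some report gives her an outcome in $(\by_i,y_i]$. The case $\by_i>y_i$ is symmetric. This proves the characterization.

For existence, replace each strategic report $\ty_i$ by the point of $[0,1]$ nearest to $\ty_i+y_i-f_i(\vty)$. This continuous self-map of a cube has a fixed point by Brouwer's theorem, and a fixed point satisfies the characterization.
\end{proof}

The second lemma compares equilibria in two worlds, numbered $0$ and $1$. Fix levels $\tau_1\le\tau_0$. We call a pair of types $(y^0,b^0)$, $(y^1,b^1)$ \emph{ordered} if at least one of the following holds:
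\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item both types are honest and $y^0=y^1$;
\item the type in world $0$ is strategic and $y^0\le\tau_0$;
\item the type in world $1$ is strategic and $y^1\ge\tau_1$.
\end{enumerate}

\begin{lemma}\label{lem:compare}
Let $f$ be directional, let $A$ be a set of agents with identical explanatory variables, and let $\theta(\vty)$ be their common outcome.
\begin{enumerate}
\item Let $\vty^0,\vty^1$ be PNE for two type profiles. Suppose the reports agree outside $A$ and each agent in $A$ has an ordered pair of types. Then we cannot have both $\theta(\vty^0)>\tau_0$ and $\theta(\vty^1)<\tau_1$. If $f$ is monotone, this remains true with $y^0\le y^1$ in (i).
\item Suppose that label distributions $Q^0,Q^1$, at total variation distance $\delta$, satisfy
\begin{equation}\label{eq:couple}
(1-\alpha)\,\delta+\alpha\,Q^1[0,\tau_1]\le\alpha\,Q^0[0,\tau_0].
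\end{equation}
Then the corresponding type distributions have a coupling in which the pair is almost surely ordered.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, suppose both inequalities hold. By Lemma~\ref{lem:pne}, $\ty^0_i=0$ in case (ii) and $\ty^1_i=1$ in case (iii). Change the reports in $A$ from $\vty^0$ to $\vty^1$ one at a time. No change lowers the outcome of the agent who makes it, and that outcome is $\theta$. Hence $\theta(\vty^1)\ge\theta(\vty^0)>\tau_0\ge\tau_1$, a contradiction.

For the second part, match the common part of the two distributions of honest types, as in (i). The remaining types of world $1$ that fail (iii) have total mass equal to the left side of~\eqref{eq:couple}. Match them with types of world $0$ that satisfy (ii), whose mass is the right side. All types still unmatched in world $1$ satisfy (iii), so they can be matched arbitrarily.
\end{proof}

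\begin{theorem}\label{thm:1d}
Let $d=1$ and $\alpha>0$. In each case below there are two instances, for every $n$, such that no algorithm of the stated kind is $\varepsilon$-accurate on both.
\begin{enumerate}
\item Monotone algorithms, with $\varepsilon=\min\{1,L-1\}\,\alpha^2/128$.
\item Directional algorithms when $\alpha>1/L$, with some $\varepsilon>0$ that depends only on $\alpha$ and $L$. If $\alpha\ge2/L$, we may take $\varepsilon=\alpha/32$.
\end{enumerate}
\end{theorem}
\begin{proof}
In instance $j\in\{0,1\}$, all labels have distribution $Q^j$. We arrange that $Q^0$ has mean at least $\tau_0+\varepsilon$, that $Q^1$ has mean at most $\tau_1-\varepsilon$, and that types can be coupled as Lemma~\ref{lem:compare} requires. Couple the agents independently. If $f$ were $\varepsilon$-accurate on both instances, then with probability at least $1/3$ both worlds would have a PNE of error less than $\varepsilon$. This contradicts Lemma~\ref{lem:compare}, with $A$ the set of all agents.

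For the first part, let $\eta=\min\{1,L-1\}$, $\omega=\alpha/8$, and $\tau_0=\tau_1=\tau=1/2-\varepsilon$. Let $Q^0$ be uniform. Obtain $Q^1$ by lowering the density by $\eta$ on $[\tau-\omega,\tau]$ and $[1-\alpha\omega,1]$, and raising it by $\eta$ on $[\tau,\tau+\omega]$ and $[3/4-\alpha\omega,3/4]$. These intervals have disjoint interiors. The mean of $Q^1$ is $1/2+\eta\omega^2-\eta\alpha\omega/4=1/2-2\varepsilon$.

Match the common honest mass. Then match the extra honest mass of world $1$ on $[\tau,\tau+\omega]$ with the extra honest mass of world $0$ on $[\tau-\omega,\tau]$; these pairs have $y^0\le y^1$. The remaining types of world $1$ that fail (iii) have mass
\[
(1-\alpha)\eta\alpha\omega+\alpha(\tau-\eta\omega)\le\alpha\tau ,
\]
so the coupling can be completed as in Lemma~\ref{lem:compare}.

For the second part, let $0<m\le1/4$, $\omega=m/(2L)$, $\delta=\alpha m$, $\tau_0=1/2+\omega$ and $\tau_1=1/2-\omega$. Give $Q^0$ density $L$ on $[\tau_1,\tau_0]$, density $0$ on $[0,\delta]$, density $1$ on $[1-\delta,1]$, and density $c=(1-m-\delta)/(1-2\omega-2\delta)$ elsewhere. Let $Q^1$ be its reflection about $1/2$. The total variation distance is $\delta$, and $Q^0[0,\tau_0]-Q^1[0,\tau_1]=m-\delta$, so~\eqref{eq:couple} holds with equality. The mean of $Q^0$ is $1/2+\delta(1-\delta)/2$, which exceeds $\tau_0$ by
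\[
\frac m2\Big(\alpha(1-\delta)-\frac1L\Big).
\]
If $\alpha>1/L$ and $m$ is small, this is positive and $c\le L$. If $\alpha\ge2/L$, take $m=1/4$. The excess is then at least $\alpha/32$, and $c\le2\le L$.
\end{proof}

The average of the reports has error at most $\alpha+O(n^{-1/2})$ with high probability, even if the strategic agents are replaced by an adversary. So for directional algorithms and $\alpha\ge2/L$, strategic noise is as harmful as adversarial noise, up to a constant factor.

The first part of the theorem says that we must give up monotonicity. An informal calculation suggests how. In a large population, the equilibrium of the average rule solves $\theta=(1-\alpha)\mu+\alpha(1-F(\theta))$. The unwanted second term counts the strategic agents above $\theta$. It is about $\alpha/(1-\alpha)$ times the corresponding count of honest agents, which the algorithm can observe. We should therefore subtract $\alpha/(1-\alpha)$ from each interior report above $\theta$. The next section carries this out.

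\section{Linear Regression}\label{sec:regression}

Our algorithm has a parameter $a\in[0,\alpha^*)$, the fraction of strategic agents that it sets out to cancel. Put
\[
\rho=\frac{a}{1-a},\qquad \gamma=1-\frac{a}{\alpha^*}.
\]
Then $a<1/2$, $\rho<1$, and $\rho L\le a(L+1)=1-\gamma$. Let $\cl(z)=\min\{1,\max\{0,z\}\}$ and $\chi(r)=\min\{1,nr,n(1-r)\}$. For a report $r\in[0,1]$ and a prediction $z\in\R$, define
\begin{align}
q(r,z)&=r+\rho\,\chi(r)\big(\ind{r\le z}-\cl(z)\big),\label{eq:q}\\
w(r,z)&=(1+\rho)\,q(r,z)-\rho+\rho\,\cl(z).\label{eq:w}
\end{align}
We think of $w(r,z)$ as the corrected label toward which report $r$ pulls the prediction $z$. The factor $\chi$ turns off the correction in~\eqref{eq:q} at the two extreme reports.

\paragraph{Corrected least squares:} Given reports $\vty$, let
\[
U(\vz)=\sum_{i=1}^n\Big(\frac{z_i^2}{2}-\int_0^{z_i}w(\ty_i,s)\,ds\Big),
\]
and let $\pi$ be the probability distribution on $V$ with density proportional to $e^{-U}$. The algorithm returns the mean of $\pi$.

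\medskip
The algorithm is deterministic and its output is a hyperplane. For $a=0$, the distribution $\pi$ is Gaussian and the algorithm is OLS.

\subsection{Properties of the Algorithm and of the Data}

\begin{lemma}\label{lem:directional}
Corrected least squares is well defined and directional.
\end{lemma}
\begin{proof}
If $r\le z$, then $\cl(z)\ge r$, and otherwise $\cl(z)\le r$. In both cases,
\begin{equation}\label{eq:range}
-r\le\ind{r\le z}-\cl(z)\le1-r .
\end{equation}
Since $0\le\rho\chi<1$, we get $q(0,z)=0<q(r,z)<1=q(1,z)$ for all $z$ and all $0<r<1$. In particular $|w|\le2$, so $U(\vz)\ge\|\vz\|^2/2-2\|\vz\|_1$ for all reports, and $\pi$ exists and has Gaussian tails. For fixed $\vz$, the value $U(\vz)$ is continuous in $\vty$, because $\int_0^z\ind{r\le s}\,ds=\max\{z-r,0\}$. By dominated convergence, the algorithm is continuous.

Fix $\vty_{-i}$, and consider reports $r<r'$ of agent $i$ with $r=0$ or $r'=1$. Let $\pi,\pi'$ be the resulting distributions. The ratio $d\pi'/d\pi$ is proportional to
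\[
\exp\Big((1+\rho)\int_0^{z_i}\big(q(r',s)-q(r,s)\big)\,ds\Big),
\]
which is a strictly increasing function of $z_i$. The coordinate $z_i$ is not constant on $V$, since $\vone\in V$. Therefore $\E_{\pi'}z_i-\E_\pi z_i=\mathrm{Cov}_\pi(z_i,d\pi'/d\pi)>0$.
\end{proof}

This proof does not need $U$ to be convex. That matters, because the strategic agents are free to make it far from convex.

By Lemma~\ref{lem:pne}, a strategic agent who is not perfectly happy reports $\ind{y_i>\by_i}$ in equilibrium. We can then describe the corrected labels of both kinds of agents by two functions of the type:
\begin{align}
v_i(z)&=(1+\rho)\big(b_iy_i+(1-b_i)\ind{y_i>z}\big)-\rho,\label{eq:v}\\
g_i(z)&=\rho(1+\rho)\,b_i\big(\ind{y_i\le z}-\cl(z)\big)+\rho\,\cl(z).\label{eq:g}
\end{align}
Indeed, for such a strategic agent, and also for an honest agent with $\chi(y_i)=1$, we have
\begin{equation}\label{eq:split}
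w(\ty_i,z)=v_i(\by_i)+g_i(z)\qquad\text{for all }z\in\R.
\end{equation}
Define the deterministic functions $m_i(z)=\E\,v_i(z)$ and $G_i(z)=\E\,g_i(z)$, where the expectation is over the type of agent $i$. We write $v(\vz)$ for the vector $(v_i(z_i))_i$, and similarly for the other functions. The next lemma expresses the cancellation.

\begin{lemma}\label{lem:cancel}
Suppose $a\le\alpha$. Then $|m_i(z)+G_i(z)-\mu_i|\le4(\alpha-a)$ for all $z$, and $G_i$ is $(1-\gamma)$-Lipschitz.
\end{lemma}
\begin{proof}
Let $\kappa=(\alpha-a)/(1-a)\in[0,1]$. Then $(1+\rho)(1-\alpha)=1-\kappa$ and $(1+\rho)\alpha=\rho+\kappa$. Hence
\begin{align*}
m_i(z)&=\mu_i-\rho F_i(z)+\kappa\big(1-F_i(z)-\mu_i\big),\\
G_i(z)&=\rho\big((1-\kappa)F_i(z)+\kappa\,\cl(z)\big).
\end{align*}
The sum differs from $\mu_i$ by at most $\kappa(1+\rho)\le4(\alpha-a)$. Both $F_i$ and $\cl$ are $L$-Lipschitz, and $\rho L\le1-\gamma$.
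\end{proof}

An equilibrium depends on the data, so we need concentration that holds for all hyperplanes at once.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0$ such that for every $t\ge1$, with probability at least $1-e^{-t}$, the following hold for all $\vz\in V$, where $R=C_0\sqrt{d+t}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The vectors $\vH(v(\vz)-m(\vz))$, $\vH(g(\vz)-G(\vz))$ and $\vH(\vy-\bm\mu)$ have norm at most $R$.
\item For every unit vector $\vu\in V$, $\big|\sum_iu_i^2\,(g_i(z_i)-G_i(z_i))\big|\le R\sqrt\lambda$.
\item $\big|\sum_i(\ind{y_i\le z_i}-F_i(z_i))\big|\le R\sqrt n$.
\item At most $d$ agents have $y_i=z_i$, and at most $4L+t+2$ agents have $\chi(y_i)<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a standard fact. If $\mathcal S$ is a family of subsets of $\{1,\dots,n\}$ with VC dimension at most $D\ge1$, if $\bm c\in\R^n$, and if $\sigma_i$ are independent uniform signs, then
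\begin{equation}\label{eq:vc}
\E\sup_{S\in\mathcal S}\Big|\sum_{i\in S}\sigma_ic_i\Big|\le C\|\bm c\|\sqrt D .
\end{equation}
This is Dudley's entropy integral, combined with the bound $(2/\epsilon)^{CD}$ on the $L_2$ covering numbers of $\mathcal S$ under the probability weights $c_i^2/\|\bm c\|^2$; see~\cite[Sections~8.1 and~8.3]{Ver18}.

Consider functions $\phi_i(z)=c_i+c_i'\ind{y_i\le z}+c_i''\,\cl(z)$ whose coefficients lie in $[-2,2]$ and depend only on the type of agent $i$. The functions $v_i$, $g_i$, $\ind{y_i\le z}$ and the constant $y_i$ all have this form. For a fixed $\bm p\in\R^n$, let
\[
Z_{\bm p}=\sup_{\vz\in V}\Big|\sum_ip_i\big(\phi_i(z_i)-\E\phi_i(z_i)\big)\Big|.
\]
The functions are right-continuous and $\vone\in V$, so the supremum can be taken over a countable dense subset of $V$.

By symmetrization, $\E Z_{\bm p}\le2\,\E\sup_{\vz}|\sum_i\sigma_ip_i\phi_i(z_i)|$. Condition on the types and bound the three terms of $\phi_i$ separately. The constant terms contribute at most $2\|\bm p\|$. The sets $\{i:y_i\le z_i\}$, for $\vz\in V$, are cut out by homogeneous halfspaces in $\R^{d+1}$. They have VC dimension at most $d+1$, so~\eqref{eq:vc} bounds the second term. It also bounds the third, after we write $\cl(z)=\int_0^1\ind{s\le z}\,ds$ and move the supremum inside the integral. Thus $\E Z_{\bm p}\le C\|\bm p\|\sqrt d$. Changing the type of agent $i$ changes $Z_{\bm p}$ by at most $12|p_i|$. By McDiarmid's inequality, for every $s>0$,
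\begin{equation}\label{eq:tail}
\Pr\big[Z_{\bm p}>C\|\bm p\|\sqrt{d+s}\,\big]\le e^{-s}.
\end{equation}

Take a $1/4$-net of the unit sphere of $V$ with at most $9^d$ points. The maximum absolute value of a linear or quadratic form on the sphere is at most twice its maximum on the net. For (a), apply~\eqref{eq:tail} with $\bm p=\vu$ for each net point $\vu$. For (b), use $\bm p=(u_i^2)_i$, which has norm at most $\sqrt\lambda$ because $u_i^2\le H_{ii}$. For (c), use $\bm p=\vone$. With $s=t+2+d\log9$, each of these five bounds fails with probability at most $e^{-t-2}$.

For (d), the restriction of $V$ to any $d+1$ coordinates is a proper subspace of $\R^{d+1}$. The corresponding labels have a joint density, so they almost surely avoid it. Finally, let $N$ count the agents with $\chi(y_i)<1$. Each agent is counted with probability at most $2L/n$, so $\E e^N\le e^{4L}$ and $\Pr[N>4L+t+2]\le e^{-t-2}$. The lemma follows because $6e^{-2}<1$.
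\end{proof}

\subsection{Analysis of Pure Nash Equilibria}

We can now prove our main result.

\begin{theorem}\label{thm:upper}
Let $0\le a\le\alpha$ with $a<\alpha^*$, and let $t\ge1$. Corrected least squares with parameter $a$ has a PNE for every profile of types. On every instance, with probability at least $1-e^{-t}$, every PNE outcome $\vby$ satisfies
\[
\err(\vby)\le4(\alpha-a)+\frac{C}{1-a/\alpha^*}\sqrt{\frac{d+t}{n}} .
\]
In particular:
\begin{enumerate}
\item If $\alpha<\alpha^*$, the choice $a=\alpha$ gives $\err(\vby)^2\le C(1-\alpha/\alpha^*)^{-2}(d+t)/n$.
\item If $\alpha\ge\alpha^*$ and $d+t\le n$, a suitable $a$ gives $\err(\vby)\le4(\alpha-\alpha^*)+C((d+t)/n)^{1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Existence follows from Lemmas~\ref{lem:pne} and~\ref{lem:directional}. Fix types for which the conclusions of Lemma~\ref{lem:conc} hold. Fix any PNE $\vty$, with objective $U$, distribution $\pi$ and outcome $\vby=\E_\pi\vz$. Define
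\[
\zeta_i(z)=w(\ty_i,z)-v_i(\by_i)-g_i(z).
\]
By~\eqref{eq:split}, this vanishes except for two kinds of agents. For a perfectly happy strategic agent, it equals $(1+\rho)q(\ty_i,z)\in[0,2]$. For an honest agent with $\chi(y_i)<1$, its absolute value is at most $2\rho$. By Lemma~\ref{lem:conc}(d) and $\rho L<1$,
\[
\|\zeta(\vz)\|^2\le4d+4\rho^2(4L+t+2)\le4(d+t+6).
\]

At almost every $\vz\in V$, the gradient of $U$ within $V$ is $\vz-\vH\big(v(\vby)+g(\vz)+\zeta(\vz)\big)$. Let $\bm e=m(\vby)+G(\vby)-\bm\mu$. By Lemma~\ref{lem:conc}(a), applied at both $\vby$ and $\vz$,
\begin{equation}\label{eq:grad}
\nabla U(\vz)=\vz-\vz^*-\vH\bm e-\vH\big(G(\vz)-G(\vby)\big)-\xi(\vz),
\end{equation}
where $\|\xi(\vz)\|\le\Delta:=C\sqrt{d+t}$. The vector $\bm e$ does not depend on $\vz$. Lemma~\ref{lem:cancel} gives
\begin{equation}\label{eq:lip}
\|\bm e\|\le4(\alpha-a)\sqrt n,\qquad\|G(\vz)-G(\vby)\|\le(1-\gamma)\|\vz-\vby\| .
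\end{equation}

The function $e^{-U}$ is locally Lipschitz, and both it and its gradient have Gaussian tails. Integration by parts on $V$ therefore yields
\begin{equation}\label{eq:ibp}
\E_\pi\nabla U(\vz)=\bm 0,\qquad\E_\pi\langle\vz-\vby,\nabla U(\vz)\rangle=\dim V\le d .
\end{equation}
Let $s^2=\E_\pi\|\vz-\vby\|^2$, and substitute~\eqref{eq:grad} into the second identity. Constant vectors contribute nothing, since $\vby$ is the mean of $\pi$. By~\eqref{eq:lip} and the Cauchy--Schwarz inequality,
\[
d\ge s^2-(1-\gamma)s^2-\Delta s=\gamma s^2-\Delta s .
\]
Hence $s\le(\Delta+\sqrt d)/\gamma$. Now substitute~\eqref{eq:grad} into the first identity of~\eqref{eq:ibp}:
\[
\|\vby-\vz^*\|\le\|\bm e\|+(1-\gamma)s+\Delta\le4(\alpha-a)\sqrt n+\frac{C\sqrt{d+t}}{\gamma}.
\]
This is the main bound, and part 1 is immediate. For part 2, take $a=(1-\gamma)\alpha^*$ with $\gamma=((d+t)/n)^{1/4}$.
\end{proof}

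The guarantee degrades gradually in two respects. If the learner has only a lower estimate $a<\alpha^*$ of $\alpha$, the additional error is linear in the shortfall. If up to $k$ strategic agents report arbitrarily while the rest play best responses, those agents add $k$ bounded coordinates to $\zeta$, and the bound holds with $d+t+k$ in place of $d+t$.

\subsection{Pure Price of Anarchy}

Hossain and Shah compare the squared error of an equilibrium on the true training labels with that of OLS. They show that for $\ell_p$ regression the ratio is unbounded in the worst case, and they ask for an average-case analysis. For our algorithm on random data, the ratio tends to $1$.

\begin{corollary}\label{cor:poa}
Let $a=\alpha<\alpha^*$, $t\ge1$ and $n\ge C(d+t)$. On every instance, with probability at least $1-e^{-t}$, every PNE outcome $\vby$ of corrected least squares satisfies
\[
\frac{\|\vy-\vby\|^2}{\|\vy-\vH\vy\|^2}\le1+\frac{CL^2}{(1-\alpha/\alpha^*)^2}\cdot\frac{d+t}{n}.
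\]
\end{corollary}
\begin{proof}
Work on the event of Lemma~\ref{lem:conc}. The numerator equals $\|\vy-\vH\vy\|^2+\|\vH\vy-\vby\|^2$. By part (a) and Theorem~\ref{thm:upper}, $\|\vH\vy-\vby\|\le C\sqrt{d+t}/\gamma$. Apply part (c) at the two points $\vH\vy\pm\vone/(8L)$. It shows that at most $n/4+2R\sqrt n\le n/2$ agents have an OLS residual smaller than $1/(8L)$ in absolute value. So the denominator is at least $n/(128L^2)$.
\end{proof}

\subsection{Tightness of the Threshold}\label{sec:tight}

In one dimension, Theorems~\ref{thm:1d} and~\ref{thm:upper} place the threshold for directional algorithms between $1/(L+1)$ and $1/L$. We now close this gap for $d=2$. The hardest case is a group whose correct prediction lies near the end of the label range. Two further groups let us put it there.

\begin{lemma}\label{lem:anchor}
For all $c,\eta>0$ there are $\varepsilon>0$, an integer $K\ge1$, and an open interval $J\ni1/2$ with the following property. For every multiple $n$ of $2K+1$ there is a design with $d=2$, made of three groups $A,B,B'$ whose sizes are in the ratio $1:K:K$, with identical explanatory variables within each group. There are label distributions for $B$ and $B'$, supported outside $J$ and with densities at most $L$, such that if the labels in $A$ have any common mean $\mu_A\in[0,1]$, then every $\vz\in V$ with $\err(\vz)<\varepsilon$ satisfies
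\[
|z_A-(\mu_A-c)|<\eta\qquad\text{and}\qquad z_B,z_{B'}\in J .
\]
\end{lemma}
\begin{proof}
Choose $0<r<1/2$ with $(1+2r)/(1-2r)\le L$, and let $J=(1/2-r,1/2+r)$. Labels in $B$ have density $(1+2r)/(1-2r)$ to the left of $J$ and density $1$ to its right. Labels in $B'$ have the reflected distribution. Then $\mu_B=1/2-p$ and $\mu_{B'}=1/2+p$ for some $p>0$.

Place $A$, $B$ and $B'$ at the points $T$, $1$ and $0$, where $T=Kp/c$. The predictions of a line are the triples with $z_A-Tz_B+(T-1)z_{B'}=0$. Projecting the means onto this plane with weights $(1,K,K)$ gives
\[
(z_A^*,z_B^*,z_{B'}^*)=(\mu_A,\mu_B,\mu_{B'})-\frac{2pT+\mu_A-\mu_{B'}}{K+T^2+(T-1)^2}\,(K,\,-T,\,T-1).
\]
As $K\to\infty$, this tends to $(\mu_A-c,1/2,1/2)$, uniformly in $\mu_A$. Fix $K$ so that each coordinate is within $\min\{\eta,r\}/2$ of its limit. Every coordinate of $\vz-\vz^*$ is at most $\err(\vz)\sqrt{2K+1}$ in absolute value, so we may take $\varepsilon=\min\{\eta,r\}/(2\sqrt{2K+1})$.
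\end{proof}

\paragraph{The hard instances:} Suppose $\alpha>\alpha^*$, that is, $\alpha L>1-\alpha$. We can then choose $\omega>0$ small and $\delta>\omega$, with the ratio $\delta/\omega$ fixed as $\omega\to0$, such that
\begin{equation}\label{eq:budget}
(1-\alpha)\,\delta\le\alpha L\omega .
\end{equation}
Let $I^-=(\omega,\omega+2\delta]$ and $I^+=[1-2\delta,1]$. For $s\in[0,1]$, let $Q^s$ have density
\[
L\ \text{ on }[0,\omega],\qquad\frac{1+s}2\ \text{ on }I^-,\qquad1-\frac s2\ \text{ on }I^+,\qquad\frac{1-L\omega-3\delta}{1-\omega-4\delta}\ \text{ elsewhere.}
\]
For small $\omega$, these are probability densities bounded by $L$. Passing from $Q^0$ to $Q^1$ moves mass $\delta$ from $I^+$ to $I^-$. The means therefore satisfy $\mu^0-\mu^1=\delta(1-\omega-2\delta)$, which exceeds $\omega$ when $\omega$ is small. Write $\mu^0-\mu^1=\omega+2\eta$, and apply Lemma~\ref{lem:anchor} with this $\eta$ and $c=\mu^1+\eta$. Let $\mathcal I^s$ be the resulting instance in which the labels in $A$ have distribution $Q^s$. These instances share a design, with $\lambda\le(2K+1)/n$. By construction, an outcome $\vz$ of error less than $\varepsilon$ has
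\begin{equation}\label{eq:separate}
z_A>\omega\ \text{ on }\mathcal I^0,\qquad z_A<0\ \text{ on }\mathcal I^1 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\alpha>\alpha^*$. There is $\varepsilon>0$, depending only on $\alpha$ and $L$, such that for infinitely many $n$ there are two instances with a common design and $d=2$, and no directional algorithm is $\varepsilon$-accurate on both.
\end{theorem}
\begin{proof}
Use $\mathcal I^0$ and $\mathcal I^1$, with $\tau_0=\omega$ and $\tau_1=0$. Then~\eqref{eq:couple} is exactly~\eqref{eq:budget}. Couple the types in $A$ independently so that each pair is ordered, and give every other agent the same type in both worlds.

If $f$ is $\varepsilon$-accurate on both instances, then with positive probability both worlds have a PNE of error less than $\varepsilon$. In these equilibria, the predictions for $B\cup B'$ lie in $J$, while the labels lie outside $J$. By Lemma~\ref{lem:pne}, each agent outside $A$ makes the same report in both. Now~\eqref{eq:separate} contradicts Lemma~\ref{lem:compare}.
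\end{proof}

\section{Incomplete Information and the Connection to Strategyproofness}\label{sec:expost}

In a PNE, an agent's report may depend on everybody's type. This asks a lot of the agents. It is also why Theorem~\ref{thm:lower} restricts the algorithm: fully informed agents could be asked to report on one another, as in Nash implementation~\cite{Maskin99}. We now remove both the information and the restriction.

A \emph{protocol} consists of a report space for each agent, a deterministic map from report profiles to $V$, and for each agent a strategy that maps her label to a report. The report spaces are arbitrary sets containing $[0,1]$. Honest agents report their labels, and strategic agents follow their strategies. No part of the protocol may depend on the label distributions.

A type profile is \emph{stable} if the resulting reports form a PNE for all single-peaked preferences with peaks at the labels. Equivalently:
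\begin{equation}\label{eq:stable}
\begin{gathered}
\text{no strategic agent with $\by_i<y_i$ can raise her outcome by deviating,}\\
\text{and no strategic agent with $\by_i>y_i$ can lower hers.}
\end{gathered}
\end{equation}
The equivalence holds because two outcomes on opposite sides of the peak can be ranked either way. If profiles are stable with probability $1-\epsilon$, then for utilities in $[0,1]$ no agent gains more than $\epsilon$ in ex ante expectation by deviating, whatever she knows about the others. An algorithm is \emph{strategyproof} if truthful strategies make every type profile stable.

\subsection{A Protocol Up to the Threshold}

We let an agent attach a \emph{flag} to her reported label. Honest agents do not use it. The strategy of a strategic agent is to report her true label with the flag.

The algorithm reads a plain report $r\in[0,1]$ as the type $(r,1)$, and a flagged report $r\in[0,1]$ as the type $(r,0)$. It forms $v_i$ and $g_i$ from these reported types by~\eqref{eq:v} and~\eqref{eq:g}. For a bandwidth $h>0$, it then returns a minimizer over $V$ of
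\[
W(\vz)=\sum_{i=1}^n\Big(\frac{z_i^2}2-\int_0^{z_i}\big(v_i(s)+g_i^h(s)\big)\,ds\Big),
\qquad\text{where }\ g_i^h(z)=\frac1h\int_0^hg_i(z+s)\,ds .
\]
A minimizer exists because $v_i$ and $g_i$ are bounded. Ties are broken by a fixed rule.

\begin{theorem}\label{thm:expost-upper}
Let $0\le a\le\alpha$ with $a<\alpha^*$, let $t\ge1$, and set $h=(4C_0+24)\sqrt{\lambda(d+t)}/\gamma$. On every instance, with probability at least $1-e^{-t}$, the objective $W$ is strongly convex, the type profile is stable, and the outcome satisfies
\[
\err(\vby)\le4(\alpha-a)+\frac{C\sqrt{\lambda(d+t)}}{1-a/\alpha^*}.
\]
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:conc}. When all agents follow the protocol, the reported types are the true ones.

We first prove \emph{convexity}, also after a deviation by one agent. Each $v_i$ is nonincreasing, so the terms $-\int_0^{z_i}v_i$ are convex. The rest of $W$ has a Lipschitz gradient. Along any line in $V$ with unit direction $\vu$, its second derivative is almost everywhere
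\[
1-\frac1h\sum_iu_i^2\big(g_i(z_i+h)-g_i(z_i)\big).
\]
By Lemma~\ref{lem:cancel}, and by Lemma~\ref{lem:conc}(b) at $\vz$ and $\vz+h\vone$, this is at least $\gamma-2R\sqrt\lambda/h$. Since $|g_i|\le3$ for every type, a deviation by one agent changes it by at most $12\lambda/h$. By the choice of $h$, it remains at least $\gamma/2$.

Next we prove \emph{stability}. For any report of agent $i$, we can write
\[
v_i(z)+g_i^h(z)=(1+\rho)\,p(z)-\rho+\frac\rho h\int_0^h\cl(z+s)\,ds
\]
with $0\le p(z)\le1$. For a flagged report $r$, we have $p(z)=\ind{r>z}$. For a plain report $r$, the value $p(z)$ is an average of terms $r+\rho(\ind{r\le z+s}-\cl(z+s))$, which lie in $[0,1]$ by~\eqref{eq:range}.

Suppose that a strategic agent with $\by_i<y_i$ deviates, producing an objective $W'$ whose minimizer $\vz'$ has $z_i'>\by_i$. Before the deviation she had $p=1$ on $(-\infty,y_i)$. So $W'-W$ is a function of $z_i$ alone, and it is nondecreasing on that interval. Take $\vz\ne\vby$ on the segment from $\vby$ to $\vz'$, with $z_i<y_i$. Strict convexity gives $W'(\vz)<W'(\vby)$, while $(W'-W)(\vz)\ge(W'-W)(\vby)$. Thus $W(\vz)<W(\vby)$, a contradiction. If $\by_i>y_i$, then $p=0$ on $(y_i,\infty)$ and the argument is symmetric. This proves~\eqref{eq:stable}.

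Finally we bound the \emph{error}. The optimality condition for $W$ is
\[
\vby=\vH\big(v(\vby)+g^h(\vby)+\bm\zeta\big),
\]
where $0\le\zeta_i\le2$, and $\zeta_i=0$ unless agent $i$ is strategic and $\by_i=y_i$. By Lemma~\ref{lem:conc}(d), $\|\bm\zeta\|\le2\sqrt d$. The vector $g^h(\vby)$ is the average of $g(\vby+s\vone)$ over $s\in[0,h]$, and $\|G(\vby+s\vone)-G(\vby)\|\le h\sqrt n$. Lemmas~\ref{lem:cancel} and~\ref{lem:conc}(a) now give
\[
\|\vby-\vz^*\|\le\big(4(\alpha-a)+h\big)\sqrt n+2R+2\sqrt d .
\]
The stated bound follows because $\lambda\ge1/n$.
\end{proof}

Take $t=3\log n$, and consider designs with $\lambda(d+\log n)\to0$. Then profiles are stable with probability at least $1-n^{-3}$, and the error vanishes for every $\alpha\le\alpha^*$. For $\alpha<\alpha^*$ we use $a=\alpha$, and for $\alpha=\alpha^*$ we choose $a$ so that $\gamma=(\lambda(d+t))^{1/4}$. On the same event, computing the outcome is a convex minimization problem.

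\subsection{No Protocol Beyond the Threshold}

The coupling in Theorem~\ref{thm:lower} passes through report profiles that are very unlikely under every instance. A general protocol promises nothing at such profiles. We therefore move from $\mathcal I^0$ to $\mathcal I^1$ in many small steps, keeping each profile typical of some instance.

\begin{theorem}\label{thm:expost-lower}
Let $\alpha>\alpha^*$. There is $\varepsilon>0$, depending only on $\alpha$ and $L$, and for infinitely many $n$ there is a design with $d=2$ and $\lambda=O(1/n)$, such that no protocol satisfies both of the following on every instance with that design:
\begin{enumerate}[itemsep=0pt]
\item the type profile is stable with probability at least $1-n^{-3}$;
\item the error is less than $\varepsilon$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the instances $\mathcal I^s$ of Section~\ref{sec:tight}, with $n\ge9$, and suppose that a protocol has both properties. Let $\theta$ be the outcome for group $A$, viewed as a function of the type profile. Let $\nu_k$ be the distribution of the type of an agent of $A$ in $\mathcal I^{k/n}$. Define levels $\ell_k=\omega(1-k/n)$ and intervals $D_k=(\ell_{k+1},\ell_k]$.

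We construct a random sequence of type profiles. Draw the first from $\mathcal I^0$. Types outside $A$ never change. For $k=0,\dots,n-1$, stage $k$ makes two passes through $A$ in a fixed order. A pass updates one agent at a time, with independent randomness.
\begin{itemize}
\item \emph{First pass.} A strategic agent with a label in $D_k$ is selected with probability $(1-\alpha)\delta/(\alpha L\omega)$, which is at most $1$ by~\eqref{eq:budget}. If selected, she becomes honest, with a uniform label in $I^-$.
\item \emph{Second pass.} An agent with a label in $I^+$ is selected with probability $1/(2n-k)$. A selected honest agent becomes strategic, with a uniform label in $D_k$. A selected strategic agent stays strategic and receives a uniform label in $I^-$.
\end{itemize}

We first show that \emph{all profiles in the sequence are likely to be stable}. Suppose an agent of $A$ begins stage $k$ with distribution $\nu_k$. The first pass removes mass $(1-\alpha)\delta/n$ uniformly from the strategic types in $D_k$, and adds it to the honest types in $I^-$. The second pass lowers the label density on $I^+$ from $1-k/(2n)$ to $1-(k+1)/(2n)$. The honest mass it removes is $(1-\alpha)\delta/n$, which exactly refills $D_k$. The strategic mass it removes is $\alpha\delta/n$, which goes to $I^-$. So the agent ends the stage with distribution $\nu_{k+1}$.

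During the stage, her distribution exceeds $\nu_k$ only on $I^-$. There the label density starts at no less than $1/2$ and rises by at most $1/(2n)$, for honest and strategic types alike. Her distribution is thus at most $(1+1/n)\nu_k$ throughout. At each step the agents' types are independent. Hence the distribution of each profile in stage $k$ is at most $(1+1/n)^n\le e$ times the distribution of types in $\mathcal I^{k/n}$. There are $2n|A|+1\le n^2$ profiles in all, since $|A|\le n/3$. By the first property, they are all stable with probability at least $1-e/n>2/3$.

The first and last profiles are distributed as in $\mathcal I^0$ and $\mathcal I^1$. By the second property and~\eqref{eq:separate}, there is therefore a realization in which all profiles are stable, $\theta>\omega=\ell_0$ at the start, and $\theta<0=\ell_n$ at the end.

We now show that in this realization, \emph{if $\theta>\ell_k$ before stage $k$, then $\theta>\ell_{k+1}$ after it}. In the first pass, a selected agent is strategic before her update, with a label at most $\ell_k<\theta$. The update changes only her report. By~\eqref{eq:stable} at the old profile, $\theta$ does not decrease.

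In the second pass, a selected agent is strategic after her update, with a label above $\ell_{k+1}$. Suppose the update took $\theta$ from above $\ell_{k+1}$ to at most $\ell_{k+1}$. Her new outcome would be below her new label, and she could raise it by returning to her old report. This contradicts~\eqref{eq:stable} at the new profile.

By induction, $\theta>\ell_n=0$ at the end, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:sp}
There is $\varepsilon>0$, depending only on $L$, such that for every $\alpha$ and infinitely many $n$, every deterministic strategyproof algorithm has an instance with $d=2$ on which it fails to achieve error less than $\varepsilon$ with probability $2/3$ under truthful reports.
\end{corollary}
\begin{proof}
With truthful strategies, every type profile is stable, and the distribution of the outcome does not depend on the fraction of strategic agents. Apply Theorem~\ref{thm:expost-lower} with that fraction equal to $1$.
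\end{proof}

\section{Discussion and Future Work}

With independent labels of bounded density and a known rate of strategic behavior, strategic noise can resemble either of the two classical kinds of noise. Below the rate $1/(L+1)$, it can be corrected at a constant-factor cost in sample size. Above that rate, a bias remains in both settings that we studied. The correction requires an algorithm that is neither monotone nor strategyproof. It works because the agents' incentives make their manipulations predictable.

Several questions remain. Our algorithms are given $\alpha$, or a lower estimate of it. The number of extreme reports reveals $\alpha$ in equilibrium, but using that number inside the algorithm would change the incentives, and we do not know whether this can be done safely. We also assume that being strategic is independent of one's label.

Our two algorithms have different strengths. Corrected least squares controls every pure equilibrium on every design, but it is defined by a $d$-dimensional integral, for which we give no efficient procedure. The flag protocol needs only convex optimization with high probability, but it requires small leverage and its guarantee concerns one designated equilibrium. It would be useful to combine these properties, and to cover mixed equilibria. Finally, our lower bounds concern deterministic algorithms, and we leave open what randomization can achieve above the threshold.

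\end{document}
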